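# Scale-ratio tests for the one-sided Lévy distribution with arbitrary and data-driven quantile splits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pączek, Jelito, Pitera and Wyłomańska proved that three scale-ratio statistics $V_n$, $O_n$ and $T_n$ are asymptotically normal for i.i.d. one-sided Lévy samples with known location and fixed quantile splits. In the same model we treat all splits on the grid $\{0,1/n,\dots,1-1/n\}$, including shrinking, extreme and almost coinciding ones. For deterministic splits we give necessary and sufficient conditions for asymptotic normality, and total variation bounds with an absolute constant. The bounds for $O_n$ and $T_n$ have the optimal worst-case order. For data-driven splits we find the Gumbel limits of the maximally selected standardised statistics. Selection inflates $T_n$ to the order $\sqrt{\ln\ln n}$ and $O_n$ to the order $\ln n$. The two maximal tests are consistent against every continuous alternative on $(0,\infty)$.

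## 1. Introduction

The one-sided Lévy distribution is the positive stable law of index $1/2$. Its mean is infinite, so tests of fit rely on transformed or trimmed samples. Kumari and Bhati [13] compared two scale estimators through a ratio statistic $V_n$, and Lukić and Milošević [14] used a characterisation of the law. Pączek, Jelito, Pitera and Wyłomańska [15] built two further ratios, $O_n$ and $T_n$, from quantile conditional means. Their main result, Proposition 4 of [15], says that the three statistics are asymptotically normal under the null hypothesis when the quantile splits are fixed.

It is suggested in [15] that the splits can be adapted to the problem, for instance by moving them into the tails. The limit theorem does not say how far they may move or how accurate the approximation is. Nor does it cover splits chosen after seeing the data.

For a single trimmed mean, conditions for asymptotic normality go back to Stigler [19], Csörgő, Haeusler and Mason [5], and Griffin and Pruitt [9]. Gribkova and Helmers [8] obtained optimal Kolmogorov bounds when both trimmed numbers diverge. Total variation bounds for individual order statistics can be found in Reiss [18]. These results do not control the cancellation in a ratio of two overlapping trimmed means. Beare and Kaji [1] recently characterised weak convergence of the integrated quantile process on $(0,1)$. Their conditions require all moments of order below $2/3$, which excludes the Lévy law.

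The closest results on maxima concern single order statistics and their differences. Following Darling and Erdős [6], Jaeschke [10] and Eicker [7] found Gumbel limits for the standardised uniform empirical and quantile processes. Ying and Zhou [20] showed that the largest standardised difference of two uniform order statistics has a Gumbel limit after centring by $\ln n-1$.

We extend the theorem of [15], in its i.i.d. model with known location, to all splits on the sample grid.

* Theorem 1 identifies exactly the deterministic sequences of splits that give a normal limit, and bounds the error in total variation. For fixed splits it recovers [15, Proposition 4] with the rate $n^{-1/2}$.
* Theorem 3 gives the limit law of the standardised $T_n$ maximised over all splits. Maximising over the width of the split adds a term $\ln\ln\ln\ln n$ that is absent from the Jaeschke–Eicker centring.
* Theorem 4 gives the limit law of the standardised $O_n$ maximised over all pairs of distinct splits.

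We use two established methods. The total variation bounds rest on Stein kernels, as in Cacoullos, Papathanasiou and Utev [2] and Chatterjee [3]. Theorem 3 uses the double sum method of Pickands [16] and Piterbarg [17]. It is applied to a Gaussian field whose metric degenerates at the boundary, and this degeneracy produces the extra logarithm.

Section 2 fixes the notation. Sections 3 and 4 state the results for deterministic and data-driven splits, Section 5 deals with power, and Section 6 concludes. The main proofs are in the Appendix.

## 2. Preliminaries

Let $\Phi$ and $\varphi$ be the standard normal distribution function and density, and let $\Psi=1-\Phi$. The law $Lv(c)$ has distribution function $2\Psi(\sqrt{c/x})$, $x>0$. The quantile function of $Lv(1)$ is $Q(p)=(\Phi^{-1}(1-p/2))^{-2}$, with $Q(0)=0$.

A *window* is a set $I=\{l+1,\dots,r\}$ with $0\le l<r\le n-1$. It corresponds to the split $(a,b)=(l/n,r/n)$. For a sample $X_1,\dots,X_n$, the quantile conditional mean estimator of the scale is
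$$\hat c_I=\frac1{M_I}\sum_{i\in I}X_{(i)},\qquad M_I=n\int_a^bQ(p)\,dp .$$
For a split off the grid, [15] averages $X_{(i)}$ over $\lfloor na\rfloor<i\le\lfloor nb\rfloor$ and divides by $(b-a)^{-1}\int_a^bQ$. This changes $\hat c_I$ only by a deterministic factor.

Put $Y_i=1/X_i$ and $Z_i=\ln Y_i$, and let bars denote sample means. With $\hat c_{\rm MLE}=1/\bar Y$ and $\hat c_{\rm COV}=2/(\overline{YZ}-\bar Y\bar Z)$, the three statistics are
$$V_n=\sqrt n\Big(\frac{\hat c_{\rm COV}}{\hat c_{\rm MLE}}-1\Big),\quad O_n(I,J)=\sqrt n\Big(\frac{\hat c_I}{\hat c_J}-1\Big),\quad T_n(I)=\sqrt n\Big(\frac{\hat c_{\rm COV}+\hat c_I}{2\hat c_{\rm MLE}}-1\Big).$$
We always assume $I\ne J$.

We standardise these statistics by evaluating their influence functions on a grid. Let $\mu_Z=\mathbb E Z_1$ under $Lv(1)$, and set
$$\psi_V(x)=y-\tfrac12(y-1)(\ln y-\mu_Z),\qquad y=1/x .$$
For $j=0,\dots,n$ let $x_j=Q\big(\frac{j+1/2}{n+1}\big)$ and
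$$f_I(j)=\frac{n\,x_{(j\vee l)\wedge r}}{M_I},\quad f_V(j)=\psi_V(x_j),\quad f_T(j)=\tfrac12\big(f_V(j)+x_j^{-1}+f_I(j)\big),\quad f_O=f_I-f_J .$$
For a vector $f$ with average $\bar f$, put $\sigma[f]^2=\frac1n\sum_j(f(j)-\bar f)^2$. We write $\sigma_I$, $\sigma_V$, $\sigma_T(I)$ and $\sigma_O(I,J)$ for the four resulting numbers. Finally, let
$$\varepsilon_n(I,J)=\frac{\max_j|f_O(j)-\bar f_O|}{\sqrt n\,\sigma_O(I,J)}\in(0,1].$$

Throughout, $n$ exceeds a suitable absolute constant.

## 3. Test statistics with arbitrary deterministic splits

We call a sequence of random variables *asymptotically normal* if some deterministic centring and scaling makes it converge in law to $\mathcal N(0,1)$. We write $d(F)$ for the total variation distance between the law of $F$ and $\mathcal N(0,1)$.

**Theorem 1.** *Let $X_1,X_2,\dots$ be i.i.d. with law $Lv(c)$.*

(i) *There is an absolute constant $C$ such that, for all windows $I\neq J$,*
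$$d\Big(\frac{V_n}{\sigma_V}\Big)\le\frac C{\sqrt n},\qquad d\Big(\frac{T_n(I)}{\sigma_T(I)}\Big)\le\frac C{\sqrt{nb(1-b)}},\qquad d\Big(\frac{O_n(I,J)}{\sigma_O(I,J)}\Big)\le C\varepsilon_n(I,J),$$
*where $(a,b)$ is the split of $I$.*

(ii) *Let $I_n\ne J_n$ be deterministic windows. Then $T_n(I_n)$ is asymptotically normal if and only if $nb_n(1-b_n)\to\infty$, and $O_n(I_n,J_n)$ is asymptotically normal if and only if $\varepsilon_n(I_n,J_n)\to0$.*

(iii) *The last two bounds in* (i) *cannot be replaced by functions of $nb(1-b)$, respectively $\varepsilon_n$, of smaller order.*

The criterion for $O_n$ couples the two tails. For example, take $I=\{1\}$ and $J=\{n-k\}$ with $k\le n/2$. By (A3) below, $\varepsilon_n$ has the order
$$\frac{1/\ln n+1/k}{1/\ln n+1/\sqrt k}.$$
So this ratio is asymptotically normal exactly when $k\to\infty$ and $k=o(\ln^2n)$.

For fixed splits, put $\psi_{a,b}(x)=\big((x\vee Q(a))\wedge Q(b)\big)/\int_a^bQ$.

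**Corollary 2.** *Let the sample be i.i.d. with law $Lv(c)$. Fix splits in $[0,1)$, not necessarily on the grid, with the two splits of $O_n$ distinct. Then $d(V_n/\tau_V)$, $d(O_n/\tau_O)$ and $d(T_n/\tau_T)$ are $O(n^{-1/2})$. Here, with $X\sim Lv(1)$, the positive constants are*
$$\tau_V^2=\frac{\pi^2}4-1,\quad \tau_O^2=\operatorname{Var}\big(\psi_{a_1,b_1}(X)-\psi_{a_2,b_2}(X)\big),\quad \tau_T^2=\tfrac14\operatorname{Var}\big(\psi_V(X)+X^{-1}+\psi_{a,b}(X)\big).$$

The proofs are in Sections A.3 and A.4.

## 4. Test statistics with data-driven splits

Every rule that picks the splits from the data gives a standardised statistic bounded in absolute value by
$$T_n^*=\max_I\frac{|T_n(I)|}{\sigma_T(I)}\qquad\text{or}\qquad O_n^*=\max_{I\ne J}\frac{|O_n(I,J)|}{\sigma_O(I,J)},$$
and the maximising rule attains the bound. The null quantiles of these maxima are therefore the smallest critical values valid for all rules. Write $\ell=\ln\ln n$.

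### 4.1. Maximally selected ensemble statistic

**Theorem 3.** *Let $X_1,X_2,\dots$ be i.i.d. with law $Lv(c)$, and put*
$$m_n=2\ell+\tfrac12\ln\ell+\ln\ln\ell-\tfrac12\ln(3\pi^3).$$
*Then, for every real $x$,*
$$\mathbb P\big(\sqrt{2\ell}\;T_n^*-m_n\le x\big)\to\exp(-e^{-x}).$$
*The same holds with $T_n^*$ replaced by $\max_{I:\,I\cap J=\emptyset}|O_n(I,J)|/\sigma_O(I,J)$, if $J$ is the window of a fixed split with $0<a_2<b_2<1$.*

The proof is in Sections A.5 and A.6.

### 4.2. Maximally selected ratio of conditional means

When both windows are free, the maximum is governed by the largest normalised spacing. The limit agrees with the one in [20, Theorem 2].

**Theorem 4.** *Let $X_1,X_2,\dots$ be i.i.d. with law $Lv(c)$. Then, for every real $x$,*
$$\mathbb P\big(O_n^*-\ln n+1\le x\big)\to\exp(-e^{-x}).$$

The proof is in Section A.7.

## 5. Test power

A test based on $O_n$ with fixed splits cannot consistently detect a change of the law confined to quantiles beyond both splits. The maximal tests do not have this defect.

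**Proposition 5.** *Let the sample be i.i.d. from a continuous law $F$ on $(0,\infty)$ that is not $Lv(c)$ for any $c$. Then $\liminf T_n^*/\sqrt n>0$ and $\liminf O_n^*/\sqrt n>0$ almost surely. Hence both tests have power tending to one at every fixed level.*

*Proof.* There are continuity points $p,p'$ of $F^{-1}$ at which $F^{-1}/Q$ takes different values. Take $I=\{\lceil np\rceil\}$ and $J=\{\lceil np'\rceil\}$. Then $\hat c_I$ and $\hat c_J$ have different positive almost sure limits, while $\sigma_T(I)$, $\sigma_T(J)$ and $\sigma_O(I,J)$ stay bounded. This settles $O_n^*$.

For $T_n^*$, use $2(T_n(I)-T_n(J))=\sqrt n\,\bar Y(\hat c_I-\hat c_J)$ and $\liminf\bar Y>0$. By Theorems 3 and 4, the critical values are $O(\ln n)$. ∎

## 6. Conclusions

For deterministic grid splits, Theorem 1 describes the full range in which $O_n$ and $T_n$ are asymptotically normal under the null hypothesis. Unrestricted selection of the splits leads instead to the Gumbel laws of Theorems 3 and 4.

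The convergence in Theorem 3 should be expected to be very slow. Both maxima are pivotal, so in practice their critical values can be simulated from $Lv(1)$. We have not considered unknown location or statistics based on conditional variances.

## Appendix

By scale invariance we take $c=1$. The symbols $\lesssim$ and $\asymp$ hide absolute constants unless stated otherwise. We write $\|\cdot\|_p$ for norms of random variables and $|\cdot|_p$ for norms of vectors.

### A.1. Expansion of the order statistics

Let $\lambda(p)=\ln\frac p{1-p}$, $q=Q\circ\lambda^{-1}$ and $\theta=q'/q$. If $s=\lambda(p)$ and $p=2\Psi(x)$, then $q(s)=x^{-2}$ and
$$q'(s)=\frac{p(1-p)}{x^3\varphi(x)},\qquad(\ln q')'(s)=1-2p+\frac{p(1-p)}{2\varphi(x)}\Big(\frac3x-x\Big).$$
Mills' ratio as $x\to\infty$ and Taylor's formula at $x=0$ give
$$q'(s)\asymp e^{2s_+}(1+s_-)^{-2},\qquad\theta(s)\asymp(1+s_-)^{-1},\tag{A1}$$
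$$(\ln q')'(s)=2\cdot\mathbf 1_{\{s>0\}}+O\big((1+|s|)^{-1}\big).\tag{A2}$$

For $1\le i\le n$ put
$$i'=n+1-i,\quad d_i=i\wedge i',\quad v_i=\frac{ii'}{n+1},\quad s_i=\ln\frac i{i'},\quad p_i=x_i-x_{i-1}.$$
Then $v_i\asymp d_i\asymp ne^{-|s_i|}$. The points $t_j=\lambda(\frac{j+1/2}{n+1})$ satisfy $x_j=q(t_j)$ and $t_i-t_{i-1}=v_i^{-1}+O(d_i^{-2})$.

For $i<n$ let $Q_i=n\int_{(i-1)/n}^{i/n}Q$, so that $M_I=\sum_{i\in I}Q_i$. Put $g_i=p_i/Q_i$ and $R_i=X_{(i)}/Q_i$. On $[\frac{i-1}n,\frac in]$ the function $\lambda-s_i$ is bounded above, and its absolute value has average $O(1/d_i)$. So (A1) gives
$$p_i\asymp\frac{q'(s_i)}{d_i},\quad Q_i\asymp q(s_i),\quad|Q_i-q(s_i)|\lesssim p_i,\quad g_i\asymp\frac{\theta(s_i)}{d_i}\asymp\frac1{i\ln(en/i)}+\frac1{i'}.\tag{A3}$$

Let $\xi_0,\dots,\xi_n$ be independent standard exponential variables. Set $S_i=\sum_{j<i}\xi_j$, $S_i'=\sum_{j\ge i}\xi_j$ and $L_i=\ln(S_i/S_i')$. By the usual representation of uniform order statistics, we may assume that $X_{(i)}=q(L_i)$.

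Put $k_{ij}=1/i$ for $j<i$ and $k_{ij}=-1/i'$ for $j\ge i$. Then $|k_{i\cdot}|_p\lesssim d_i^{1/p-1}$ for $p\ge1$. Define
$$B_i=v_i\sum_jk_{ij}(\xi_j-1)=S_i-\tfrac i{n+1}S_{n+1}.$$
We have $\operatorname{Var}B_i=v_i$ and $\operatorname{Corr}(B_i,B_m)=e^{-|s_i-s_m|/2}$. For a nonconstant vector $f$, summation by parts gives
$$W:=\frac{\sum_i(f(i)-f(i-1))B_i}{\sqrt n\,\sigma[f]}=\sum_jw_j(\xi_j-1),\qquad w_j=\frac{\bar f-f(j)}{\sqrt n\,\sigma[f]},\qquad|w|_2=1.\tag{A4}$$

Finally, let $D_j=\xi_j\,\partial/\partial\xi_j$ and $\ell_i=\ln\ln(d_i+15)$.

**Lemma 6.** *Write $X_{(i)}=Q_i+p_iB_i+\rho_i$.*

(a) *For $i\le n-20$, we have $\|\rho_i\|_4\lesssim p_i$ and $\|D_j\rho_i\|_4\lesssim p_i\sqrt{d_i}\,|k_{ij}|$.*

(b) *Let $\phi$ be $1/q$, $\ln q$ or $(\ln q)/q$, and set $\rho_i^\phi=\phi(L_i)-\phi(s_i)-(\phi(t_i)-\phi(t_{i-1}))B_i$. For all $i\le n$, the bounds in* (a) *hold for $\rho_i^\phi$ with $(n/d_i)^{1/20}/d_i$ in place of $p_i$.*

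(c) *Uniformly in $i<n$, we have $B_i=O_P(\sqrt{d_i\ell_i})$, $\rho_i=O_P(p_i\ell_i)$ and $\ln R_i=O_P(\theta(s_i)\sqrt{\ell_i/d_i})$.*

*Proof.* Let $\bar S=S_i/i$, $\bar S'=S_i'/i'$ and $H=L_i-s_i=\ln\bar S-\ln\bar S'$. Note that $B_i/v_i=\bar S-\bar S'$. Standard gamma moment bounds give $\|H\|_{16}\lesssim d_i^{-1/2}$ and $\|H-B_i/v_i\|_4\lesssim1/d_i$.

In case (a) take $\phi=q$, $\omega=q'(s_i)$ and $E=e^{2H_+}$. In case (b) we have $|\phi'(s)|+|\phi''(s)|\lesssim(1+|s|)^2$, and we take $\omega=e^{|s_i|/20}$ and $E=e^{|H|/20}$. In both cases $\|E\|_8\lesssim1$ in the stated range of $i$. By Taylor's formula, (A1) and (A2),
$$|\phi(L_i)-\phi(s_i)-\phi'(s_i)H|\lesssim\omega H^2E,\qquad|\phi'(L_i)-\phi'(s_i)|\lesssim\omega|H|E,$$
and $v_i(\phi(t_i)-\phi(t_{i-1}))=\phi'(s_i)+O(\omega/d_i)$. Hölder's inequality and (A3) now bound the remainder.

For $j<i$, applying $D_j$ to the remainder gives
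$$k_{ij}\Big[\big(\phi'(L_i)-\phi'(s_i)\big)\frac{\xi_j}{\bar S}+\phi'(s_i)(1-\bar S)\frac{\xi_j}{\bar S}+O(\omega/d_i)\,\xi_j\Big].$$
The variable $\xi_j/S_i$ has law Beta$(1,i-1)$, or equals $1$ if $i=1$. So $\xi_j/\bar S$ has bounded moments of each order, and the bracket has $L^4$ norm $O(\omega d_i^{-1/2})$. The case $j\ge i$ is symmetric.

For (c), the law of the iterated logarithm for $S$ and for $S'$ shows that $\ln\bar S$ and $\ln\bar S'$ are $O_P(\sqrt{\ell_i/d_i})$ uniformly in $i$. Insert this in the same Taylor bounds. ∎

For a window $I$, put $P_I=\sum_{i\in I}p_i\sqrt{v_i}$ and define two probability vectors on $I$:
$$\alpha_i=p_i\sqrt{v_i}/P_I,\qquad\pi_I(i)=Q_i/M_I .$$
Thus $\hat c_I=\sum_i\pi_I(i)R_i$. We write $\pi_I(g)=\sum_i\pi_I(i)g_i$.

**Lemma 7.** *Let $I$ be a window with largest element $r$.*

(a) *For $h\ge0$, we have $\sum_{s_i<s_r-h}\alpha_i\lesssim e^{-h/2}$. Also $M_I\lesssim d_rQ_r$ and $\pi_I(g)\gtrsim g_r$.*

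(b) *We have $\sigma_I\asymp\sqrt nP_I/M_I\asymp\theta(s_r)\sqrt{n/d_r}\gtrsim1$. Moreover $\sigma_V\asymp1$, $\sigma_T=\sigma_I/2+O(1)$ and $\sigma_T\asymp\sigma_I$.*

(c) *If $r\le n-20$, then $|\sum_{i\in I}\mathbb E\rho_i|\lesssim P_I/\sqrt{d_r}$.*

*Proof.* For $m\le r$, (A1) and (A3) give
$$\sum_{i\le m}Q_i\lesssim d_mQ_m,\qquad\sum_{i\le m}p_i\sqrt{v_i}\lesssim q'(s_m)\sqrt{d_m}\lesssim e^{-(s_r-s_m)/2}q'(s_r)\sqrt{d_r}.$$
There are $\asymp d_r$ indices with $s_r-1\le s_i\le s_r$. On them, $p_i$, $v_i$ and $Q_i$ are comparable to their values at $r$. Call $I$ *short* if it contains no other index. Otherwise it contains all these indices, so $P_I\asymp q'(s_r)\sqrt{d_r}$ and $M_I\asymp d_rQ_r$. In both cases we obtain (a) and $P_I/M_I\asymp g_r\sqrt{d_r}$.

By (A4), $\sigma_I=\sqrt n\,\|\sum_{i\in I}p_iB_i\|_2/M_I$. The $B_i$ are positively correlated, and a fixed share of $\alpha$ lies where $s_i\ge s_r-1$. Hence $\|\sum_{i\in I}p_iB_i\|_2\asymp P_I$.

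Riemann sums give $\sigma_V\asymp1$ and $\sigma[2f_T-f_I]\lesssim1$, so $\sigma_T=\sigma_I/2+O(1)$. The function $\psi_V(x)+1/x$ is strictly increasing near $0$, and $f_I$ is nondecreasing. Therefore $\sigma_T\gtrsim1$ uniformly in $I$, which completes (b).

For short windows, (c) follows from Lemma 6(a). For the others we use the classical bound on the Vervaat remainder (see [1, Section 2.3]). Let $x=Q(m/n)$ and $N=\#\{i:X_i\le x\}$. Then
$$0\le\sum_{i\le m}(X_{(i)}-x)-\sum_{i\le N}(X_{(i)}-x)\le|N-m|\,|X_{(m)}-x|.$$
The middle expression has mean $\sum_{i\le m}\mathbb E\rho_i$. By Cauchy–Schwarz and Lemma 6(a), this mean is $O(q'(s_m))=O(q'(s_r))$. Apply this with $m=r$ and, if $l>0$, with $m=l$. ∎

For a pair of windows, put
$$\nu=\pi_I-\pi_J,\qquad\varsigma=\sigma_O/\sqrt n,\qquad\beta=\sum_i|\nu_i|g_i .$$
Let $w$ be given by (A4) with $f=f_O$, so that $\varepsilon_n=|w|_\infty$. Its increments are
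$$\kappa_i:=w_{i-1}-w_i=\frac{\nu_ig_i}{\varsigma}=\frac{p_i}\varsigma\Big(\frac{\mathbf 1_I(i)}{M_I}-\frac{\mathbf 1_J(i)}{M_J}\Big).$$
Hence $w$ has at most three monotone pieces. We obtain
$$\frac\beta\varsigma=\sum_i|\kappa_i|\le6\varepsilon_n,\qquad\frac{O_n}{\sigma_O}=\frac{W+\Delta_1}{\hat c_J},\qquad\Delta_1=\sum_i\kappa_i\frac{\rho_i}{p_i}.\tag{A5}$$

**Lemma 8.** (a) *We have $\pi_I(g)+\pi_J(g)\lesssim\varepsilon_n^2$.*

(b) *For each $\eta\in(0,1)$ there is $K$ with the following property. If $|w_j|\ge\eta$ and $K\le j\le n-K$, then $I\cup J\subset[j-K,j+K]$.*

*Proof.* (a) Let $\delta=|\nu|_1/2\le1$. Since $g_iv_i\lesssim1$,
$$\varsigma\le\sum_i|\nu_i|g_i\sqrt{v_i}\lesssim\sum_i|\nu_i|\sqrt{g_i}\lesssim\sqrt{\delta\beta}.$$
By (A5), $\varepsilon_n^2\gtrsim\beta/\delta$. By symmetry it remains to show $\delta\,\pi_J(g)\lesssim\beta$.

Outside $I_0=I\cap J$ we have $\pi_J\le|\nu|$, so we may assume $I_0\neq\emptyset$. On $I_0$ we have $\pi_J\le\pi_{I_0}$, and $|\nu|$ is a multiple of $\pi_{I_0}$. If this multiple is at least $\delta/2$, we are done. Otherwise the positive and negative parts of $\nu$ each have mass at least $\delta/2$ outside $I_0$. The sign of $\nu$ is constant on each side of $I_0$, so each side carries mass at least $\delta/2$. By (A3), $g_i\lesssim g_{i_1}+g_{i_2}$ whenever $i_1<i<i_2$. Hence $\delta\max_{I_0}g\lesssim\beta$.

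(b) Here constants depend on $\eta$ but not on $K$. Since $|w|_2=1$, $|w|$ falls to $\eta/2$ or less within distance $O(1)$ on both sides of $j$. So there are indices $i_\pm=j+O(1)$ with $\pm\kappa_{i_\pm}\gtrsim1$.

By symmetry assume $M_I\le M_J$. Then $i_+\in I$, $i_-\in J\setminus I$, and
$$\frac{p_j}{\varsigma M_I}\ge\frac{p_j}{\varsigma M_J}\gtrsim1 .$$
On $A=\{i:|i-j|\le K/2\}$ we have $p_i\asymp p_j$. Thus $|\kappa_i|\gtrsim1$ on $A\cap(I\triangle J)$, and by (A5) this set has $O(1)$ elements.

If $i_+\in J$, the same argument bounds the size of $A\cap I\cap J$. If $i_+\notin J$, then $I\cap J$ lies between $i_+$ and $i_-$. So $A\cap(I\cup J)$ has $O(1)$ elements. Both windows are intervals containing a point $j+O(1)$, so for large $K$ they lie in $A$. ∎

### A.2. A total variation inequality

**Lemma 9.** *Let $F=\sum_jw_j(\xi_j-1)+\Delta$, where $|w|_2=1$ and $\Delta\in L^2$ is a locally Lipschitz function on $(0,\infty)^{n+1}$. With $\delta_j=\|D_j\Delta\|_2$,*
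$$d(F)\lesssim|\mathbb E\Delta|+|w|_4^2+\sum_j|w_j|\delta_j+|\delta|_2^2 .$$

*Proof.* A shift by $\mathbb E\Delta$ costs at most $|\mathbb E\Delta|$, so assume $\mathbb E\Delta=0$. For a centred square integrable function $h$ of an exponential variable, put
$$\mathcal Kh(x)=\frac{e^x}x\int_x^\infty h(y)e^{-y}\,dy .$$
Then $\mathcal K(x-1)=1$. With $v=e^{-x}$ and $\tilde h(v)=h(-\ln v)$, the inequality $x\ge1-v$ gives
$$|\mathcal Kh|\le\Big|\frac1v\int_0^v\tilde h\Big|+\Big|\frac1{1-v}\int_v^1\tilde h\Big|.$$
By Hardy's inequality, $\|\mathcal Kh\|_2\le4\|h\|_2$. By Fubini's theorem, $\mathbb E[h\psi]=\mathbb E[\mathcal Kh\cdot D\psi]$ whenever $\psi$ is locally Lipschitz and $D\psi=x\psi'\in L^2$. Taking $\psi=h$ gives $\|h\|_2\le4\|Dh\|_2$.

Let $\mathbb E_j$ integrate out $\xi_j$. Write $\Delta=\sum_j\Delta_j$ with $\Delta_j=\mathbb E[\Delta-\mathbb E_j\Delta\mid\xi_0,\dots,\xi_j]$. Let $\zeta_j$ be the result of applying $\mathcal K$ to $\Delta_j$ in the variable $\xi_j$. Then $\|\zeta_j\|_2\le16\delta_j$. For bounded $\psi\in C^1$ with bounded derivative,
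$$\mathbb E[F\psi(F)]=\mathbb E[\Gamma\psi'(F)],\qquad\Gamma=\sum_j(w_j+\zeta_j)(w_j\xi_j+D_j\Delta).$$
Stein's equation gives $d(F)\le2\,\mathbb E|\Gamma-1|$. Expand the product, and use Cauchy–Schwarz and $\|\sum_jw_j^2(\xi_j-1)\|_2=|w|_4^2$. ∎

We use the norm $\|F\|_{1,p}=\|F\|_p+(\sum_j\|D_jF\|_p^2)^{1/2}$. It satisfies $\|FG\|_{1,2}\le\|F\|_{1,4}\|G\|_{1,4}$, and $\|W\|_{1,4}\lesssim1$. By Lemma 6(a), if $\max I\le n-20$, then
$$\|\hat c_I-1\|_{1,4}\lesssim P_I/M_I\lesssim\sqrt{\pi_I(g)}.\tag{A6}$$

### A.3. Proofs of Theorem 1(i) and Corollary 2

*The statistic $O_n$.* If $\max(I\cup J)>n-20$, Lemmas 7(a) and 8(a) give $\varepsilon_n\gtrsim1$, and the bound is trivial. Otherwise (A5), (A6) and Lemmas 6(a) and 8(a) give
$$\|\Delta_1\|_{1,4}+\|\hat c_J-1\|_{1,4}\lesssim\varepsilon_n .$$
Replace $\hat c_J$ in (A5) by $\hat c_J\vee\frac12$. This changes the statistic with probability $O(\varepsilon_n^2)$. The result equals $W+\Delta$ with $\|\Delta\|_{1,2}\lesssim\varepsilon_n$. Since $|w|_4^2\le\varepsilon_n$, Lemma 9 gives the bound.

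*The statistics $T_n$ and $V_n$.* We have $nb(1-b)\asymp d_r$, so we may assume $r\le n-20$. Let $A$ be the centred vector $(\bar Y,\bar Z,\overline{YZ})$. Up to sign, each coordinate of $A$ is
$$\frac1n\sum_i\big(\phi(t_i)-\phi(t_{i-1})\big)B_i+\frac1n\sum_i(\rho_i^\phi-\mathbb E\rho_i^\phi),$$
with $\phi$ as in Lemma 6(b). Hence $\|A\|_{1,4}\lesssim n^{-1/2}$.

Since $\mathbb EY_1=1$ and $\operatorname{Cov}(Y_1,Z_1)=2$, the variable $V_n/\sqrt n$ is a smooth function of $A$ near $0$. Its linear part is the centred sample mean of $\psi_V(X_i)$. Outside a fixed neighbourhood of $0$, we modify this function so that it has bounded second derivatives. This affects an event of probability $O(1/n)$. We also have the identity
$$2T_n=V_n+\sqrt n\big[(\bar Y-1)+(\hat c_I-1)+(\bar Y-1)(\hat c_I-1)\big].\tag{A7}$$

Off the exceptional event, therefore, $T_n/\sigma_T=W+\Delta'+\Delta''$, where:

* $W$ is given by (A4) with $f=f_T$;
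* $\Delta'$ is a linear combination, with bounded coefficients, of $P_I^{-1}\sum_{i\in I}\rho_i$ and the three sums $n^{-1/2}\sum_i(\rho_i^\phi-\mathbb E\rho_i^\phi)$;
* $\Delta''$ collects the second order terms, and $\|\Delta''\|_{1,2}\lesssim n^{-1/2}$ by (A6) and Lemma 7(b).

Put $\alpha_i^*=\alpha_i\mathbf 1_I(i)+(nd_i)^{-1/2}(n/d_i)^{1/20}$ and $\delta_j'=\|D_j\Delta'\|_2$. By Lemmas 6 and 7(b),
$$|w_j|\lesssim\sum_i\alpha_i^*\sqrt{d_i}\,|k_{ij}|,\qquad\delta_j'\lesssim\sum_i\alpha_i^*|k_{ij}| .$$
Minkowski's inequality gives
$$|w|_4+|\delta'|_{4/3}\lesssim\sum_i\alpha_i^*d_i^{-1/4}\lesssim d_r^{-1/4}.$$
The last step uses Lemma 7(a) and $d_r/d_i\lesssim e^{s_r-s_i}$ for $i\le r$.

By Hölder's inequality and $|\delta'|_2\le|\delta'|_{4/3}$, each of $|w|_4^2$, $\sum_j|w_j|\delta_j'$ and $|\delta'|_2^2$ is $O(d_r^{-1/2})$. So is $|\mathbb E\Delta'|$, by Lemma 7(c). Lemma 9 gives the bound for $T_n$. Omitting the terms that involve $I$ gives the bound for $V_n$. ∎

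*Proof of Corollary 2.* Rounding a fixed split to the grid multiplies the estimator by a deterministic factor $1+O(1/n)$. For $O_n$ this is an affine change of size $O(n^{-1/2})$. For $T_n$ it adds to $\Delta''$ a term of norm $O(n^{-1/2})$.

The influence functions are piecewise monotone. On the probability scale, their singularities grow at most like powers of a logarithm. Riemann sums therefore give $\sigma^2=\tau^2+O(n^{-1/2})$ in all three cases. We have $\tau_T>0$ by Lemma 7(b). We have $\tau_O>0$ because $\psi_{a_1,b_1}-\psi_{a_2,b_2}$ is not constant. Since $f_O$ is bounded, $\varepsilon_n=O(n^{-1/2})$.

Finally, $Y_1$ has the $\chi_1^2$ law. For $\Pi=(Y_1-1)(Z_1-\mu_Z)$, gamma integrals give $\operatorname{Var}\Pi=\pi^2+4$ and $\operatorname{Cov}(Y_1,\Pi)=4$. Hence $\tau_V^2=2-4+(\pi^2+4)/4$. ∎

### A.4. Proof of Theorem 1(ii) and (iii)

Sufficiency in (ii) follows from (i). For necessity, by convergence of types, it is enough to find a subsequence and an affine normalisation with a nondegenerate limit that is not normal. We pass to subsequences freely, and use two observations.

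**(L)** *Let $F_n=\mathrm{const}+\sum_{i\ge i_0}\kappa_iX_{(i)}/p_i$ be tight, with bounded $\kappa_i$. Suppose that $n-i_0\to\infty$, and that $|\kappa_i|$ is bounded away from $0$ for some $i=i_0+O(1)$. Then $F_n$ has a nondegenerate subsequential limit that is not normal.*

To see this, let $m=i_0+O(1)$ be the first index at which $\kappa_m$ has a nonzero limit. We may assume that $m$ is constant or tends to infinity. The variable $E_i=i\ln(S_{i+1}/S_i)$ is standard exponential and independent of $(X_{(k)})_{k>i}$. In either case, (A2) gives, for $i_0\le i\le m$,
$$\frac{X_{(i+1)}-X_{(i)}}{p_i}=\frac{L_{i+1}-L_i}{t_i-t_{i-1}}+o_P(1)=\frac{E_i}{i\ln\frac{2i+1}{2i-1}}+o_P(1).$$
Replace $X_{(i)}$ by $X_{(m+1)}$ for $i\le m$ in $F_n$, and call the result $F_n'$. Then $F_n=F_n'+\kappa E_m+o_P(1)$, where $\kappa\ne0$ and $F_n'$ is independent of $E_m$. By Cramér's decomposition theorem, the limit is neither normal nor degenerate.

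**(U)** *Let $r=\max I$, with $n-r$ constant. Let $\zeta_n>0$ be a function of $(X_{(i)})_{i<r}$ with $\ln\zeta_n=O_P(1)$. Then $\ln(\hat c_I/\zeta_n)$ is tight, and its subsequential limits are nondegenerate.*

Tightness follows from Lemma 6(c). By Lemma 7(a), $\hat c_I\gtrsim R_r$. With probability tending to one, $R_r\asymp R_{r-1}(S_r'/S_{r-1}')^{-2}$. The ratio $S_r'/S_{r-1}'$ has the fixed law Beta$(n+1-r,1)$ and is independent of $(X_{(i)})_{i<r}$. So every limit has unbounded support.

*Necessity for $T_n$.* Suppose $d_r$ is bounded. Then $\sigma_I\to\infty$, and (A7) gives
$$T_n/\sigma_T=\sqrt n(\hat c_I-1)/\sigma_I+o_P(1).$$
If $r$ is constant, (L) applies. If $n-r$ is constant, (U) with $\zeta_n=1$ gives a nondegenerate limit that is bounded below.

*Necessity for $O_n$.* Suppose $|w_j|\ge\eta>0$ for some $j=j_n$, and let $r=\max(I\cup J)$.

First assume $n-r\to\infty$. By Lemma 6(c), $\hat c_J\to1$ in probability. So $O_n/\sigma_O=\sum_i\kappa_iX_{(i)}/p_i+o_P(1)$, and this is tight by Section A.3. Since $|w|_2=1$, some $i=j+O(1)$ has $|\kappa_i|$ bounded away from $0$. This index lies in $I\cup J$, so $n-j\to\infty$. By Lemma 8(b), either $j$ is bounded or $I\cup J$ lies within bounded distance of $j$. In both cases (L) applies with $i_0=\min(I\cup J)$.

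Now let $n-r$ be constant. If $r$ belongs to only one window, (U) gives a positive nondegenerate limit of $\hat c_I/\hat c_J$. Otherwise the windows are nested. Let $I_0$ be the smaller one, and let $I_1$ be the rest of the larger one. Put $\zeta=\hat c_{I_1}/\hat c_{I_0}$ and $t=M_{I_1}/(M_{I_0}+M_{I_1})$. By Lemma 7(a), $t$ is bounded away from $1$. According to which window is larger,
$$\frac{O_n}{t\sqrt n}=\zeta-1\qquad\text{or}\qquad\frac{O_n}{t\sqrt n}=\frac{1-\zeta}{1-t+t\zeta}.$$
By (U), the limit is nondegenerate and bounded on one side. This proves (ii).

*Sharpness.* Fix $k$, take $I=\{n-k\}$, and let $J$ come from a fixed split. Then $nb(1-b)\to k$ and $\varepsilon_n\to(k+1)^{-1/2}$. Also $\hat c_I$ converges in law to $k(k+1)/\Gamma_{k+1}^2$, where $\Gamma_{k+1}$ is a gamma variable of shape $k+1$. So $\mathbb P(T_n\le0)$ and $\mathbb P(O_n\le0)$ both tend to $\mathbb P(\Gamma_{k+1}\ge\sqrt{k(k+1)})$.

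The median of $\Gamma_{k+1}$ exceeds $k+\frac23$ by [4], whereas $\sqrt{k(k+1)}<k+\frac12$. The limit therefore exceeds $\frac12$ by at least
$$\mathbb P\big(k+\tfrac12<\Gamma_{k+1}<k+\tfrac23\big)\gtrsim k^{-1/2}.$$
This proves (iii). ∎

### A.5. Extremes of averaged Ornstein–Uhlenbeck processes

Let $U$ be the continuous centred Gaussian process with covariance $e^{-|s-s'|/2}$. Fix $\gamma\in\{\frac12,\frac32\}$. For $z=(s,h)$ with $h\ge0$, let $\mu_z$ be the probability measure on $[s-h,s]$ with density proportional to $e^{\gamma v}$; for $h=0$ it is the point mass. Put
$$N(h)=\Big\|\int U\,d\mu_z\Big\|_2,\qquad G_\gamma(z)=\frac1{N(h)}\int U\,d\mu_z,\qquad\Lambda(u)=\frac{u^2\ln u\;\Psi(u)}{\pi\sqrt3}.$$
We can write
$$\int U\,d\mu_z=\int_0^1U(s-hy)\,e_h(y)\,dy,\tag{A8}$$
where $e_h(y)\propto e^{-\gamma hy}$ is a probability density and $|\partial_he_h|\le\gamma e_h$. Hence $N$ is Lipschitz and $N(0)=1$. Also $N\asymp1$, since $\mu_z$ gives a fixed share of its mass to $[s-1,s]$.

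**Proposition 10.** *Let $u\to\infty$, $1\le h_{\max}\le u^2$ and $T\Lambda(u)\to\kappa\in(0,\infty)$. Then*
$$\mathbb P\Big(\sup_{[0,T]\times[0,h_{\max}]}|G_\gamma|\le u\Big)\to e^{-\kappa}.$$

We need a version of Pickands' local lemma, and include its short proof.

**Lemma 11.** *Let $G_u$ be continuous centred Gaussian fields of unit variance on $[0,1]^k$, $k\le4$, with $u^2\|G_u(x)-G_u(x')\|_2^2\le B|x-x'|$. Then $\mathbb P(\sup G_u>u)\le C_B\Psi(u)$ for large $u$.*

*If moreover $k=2$ and $u^2\|G_u(x)-G_u(x')\|_2^2\to|\Sigma(x-x')|^2$ for a matrix $\Sigma$, then*
$$\frac{\mathbb P(\sup G_u>u)}{\Psi(u)}\to\frac1{2\pi}\int_{\mathbb R^2}\exp\Big(-\tfrac12\operatorname{dist}\big(y,\Sigma[0,1]^2\big)^2\Big)\,dy .$$

*Proof.* Let $r(x)=\mathbb E[G_u(x)G_u(0)]$. The field $\chi=u(G_u-rG_u(0))$ is independent of $G_u(0)$. Therefore
$$\mathbb P(\sup G_u>u)=\mathbb E\,\Psi(u-M_u/u),\qquad M_u=\sup_x\frac{\chi(x)-u^2(1-r(x))}{r(x)}\ge0 .$$
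By the Dudley and Borell inequalities, $M_u$ has uniformly subgaussian tails. The ratio $\Psi(u-y/u)/\Psi(u)$ tends to $e^y$, and is at most $e^{2y}$ for $y\ge0$ and $u\ge1$. This proves the first claim.

Under the extra assumption, $\chi$ converges weakly in $C([0,1]^2)$ to $\langle\Sigma x,\mathbf N\rangle$, where $\mathbf N$ is a standard normal vector. So $M_u$ converges in law to $\frac12|\mathbf N|^2-\frac12\operatorname{dist}(\mathbf N,\Sigma[0,1]^2)^2$. Uniform integrability gives the second claim. ∎

*Proof of Proposition 10.* Write $G=G_\gamma$.

**Step 1: the metric.** Let $\varrho=\|G(z)-G(z')\|_2$ and $x=z'-z$. We claim that, for some $h_*>0$:

* (M1) $\varrho^2\lesssim|x|^2/(|x|+h)$ if $h,h'\le2$;
* (M2) $\varrho^2\gtrsim\min\{1,|x|^2/(|x|+h)\}$ if $h,h'\le h_*$;
* (M3) $\varrho^2\sim(x_1^2-x_1x_2+x_2^2/3)/h$ as $h\to0$ and $|x|/h\to0$;
* (M4) $\varrho\lesssim|s-s'|+|e^{-\gamma h/2}-e^{-\gamma h'/2}|$ if $h,h'\ge1$.

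Let $F$ be the difference of the distribution functions of $\mu_z$ and $\mu_{z'}$. Integration by parts gives
$$\Big\|\int U\,d(\mu_z-\mu_{z'})\Big\|_2^2=\int F^2-\frac14\iint F(v)F(v')e^{-|v-v'|/2}\,dv\,dv'.\tag{A9}$$
The double integral lies between $0$ and $C(h+|x|)\int F^2$. In particular, $\varrho^2\lesssim\int F^2$. For $h\ge1$, the derivatives of the distribution function of $\mu_z$ in $s$ and in $h$ have $L^2$ norms $O(1)$ and $O(\sqrt he^{-\gamma h})$. This proves (M4).

Next suppose for a moment that the two measures are uniform on their intervals. Then
$$\int|F|=\int_0^1|x_1-yx_2|\,dy\asymp|x|,\qquad\sup|F|\lesssim\frac{|x|}{|x|+h},$$
and the support of $F$ has length $O(|x|+h)$. Thus $\int F^2\asymp|x|^2/(|x|+h)$. If $|x|/h\to0$, then $\int F^2\sim h^{-1}\int_0^1(x_1-yx_2)^2dy$.

The substitution $v\mapsto e^{\gamma(v-s)}/\gamma$ makes our measures uniform. On the relevant interval its derivative is $e^{O(h+|x|)}$. So both estimates carry over when $h+|x|$ is bounded, respectively tends to $0$. This gives (M1).

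As $h+|x|\to0$, we have $|N(h)-N(h')|^2\lesssim|x|^2=o(\int F^2)$. Then (A9) gives $\varrho^2\sim\int F^2$. This proves (M3), and (M2) for small $|x|$. For the remaining $x$, (M2) holds because $G(s,h)\to U(s)$ in $L^2$ as $h\to0$.

**Step 2: upper bound.** Let $1\le H\le u^6$, and consider $G$ on $[0,H]\times[0,h_{\max}]$. Fix a large $R$ and put
$$h_k=\Big(\frac{Rk}{2u}\Big)^2,\qquad a_k=h_{k+1}-h_k=\frac{R^2(2k+1)}{4u^2}.$$
Cut the row $h_k\le h\le h_{k+1}$ into squares of side $a_k$. Call a square *main* if $\ln u\le k\le u/\ln u$. The number of main squares is asymptotic to
$$H\sum_k a_k^{-1}\sim2Hu^2R^{-2}\ln u .$$
This holds whether or not we count the incomplete square at the end of each row.

By (M1) and (M3), Lemma 11 applies uniformly to the main squares, with $|\Sigma x|^2=R^2(x_1^2-x_1x_2+x_2^2/3)$. Thus $|\det\Sigma|=R^2/\sqrt{12}$. Each main square has exceedance probability
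$$\big(1+O(1/R)+o(1)\big)\frac{R^2\Psi(u)}{2\pi\sqrt{12}},$$
and these probabilities sum to $(1+O(1/R)+o(1))H\Lambda(u)/2$.

The other rows with $h_k\le1$ contain $O_R(Hu^2\ln\ln u)$ squares. The region $h\ge1$ is covered by $O(Hu^2)$ cells of side at most $1/u$ in the coordinates $(s,e^{-\gamma h/2})$. By (M1), (M4) and Lemma 11, each of these sets has exceedance probability $O_R(\Psi(u))$. Their total is $o(H\Lambda(u))$. Letting $R\to\infty$ gives
$$\mathbb P(\sup G>u)\le(1+o(1))H\Lambda(u)/2 .$$

**Step 3: lower bound.** Shrink every complete main square about its centre by the factor $1-R^{-1/2}$. The exceedance probabilities now sum to $(1+O(R^{-1/2})+o(1))H\Lambda(u)/2$. By (M2), distinct shrunken squares are at $\varrho$-distance at least $c_0\sqrt R/u$, where $c_0>0$ is absolute.

Take two of them at $\varrho$-distance $D/u$. Divide each into $O(R^2)$ squares on which Lemma 11 holds with an absolute $B$. Suppose that $G$ exceeds $u$ at a point $z$ of the first square and at a point $z'$ of the second. Then
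$$\frac{G(z)+G(z')}{\sqrt{4-\varrho(z,z')^2}}>u+\frac{D^2}{8u}.$$
The left side has unit variance. Its denominator is at least $\sqrt2$, because all correlations are positive. Lemma 11 in dimension four bounds the probability of a joint exceedance by $CR^4e^{-D^2/8}\Psi(u)$.

For $D\ge1$, at most $O(D^9)$ main squares lie within distance $D/u$ of a given one. If $D\gtrsim u$, this is clear from their total number. Otherwise (M2) shows that points of rows $k$ and $k'$ within this distance satisfy $|x|\lesssim D^2\min(a_k,a_{k'})$. Then $|k-k'|\lesssim D^2$ and $a_k/a_{k'}\lesssim D^2$, which leaves $O(D^6)$ squares.

The sum of the joint exceedance probabilities is therefore at most
$$CH\Lambda(u)\,R^2\sum_{D\ge\lfloor c_0\sqrt R\rfloor}(D+1)^9e^{-D^2/8}.$$
The factor after $H\Lambda(u)$ tends to $0$ as $R\to\infty$. Bonferroni's inequality and Step 2 give $\mathbb P(\sup G>u)\sim H\Lambda(u)/2$.

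We have $\operatorname{Var}(G(z)-G(z'))\le2$ and $\mathbb E\sup|G|\lesssim\sqrt{\ln u}$. By Borell's inequality, the event that $\sup G>u$ and $\inf G<-u$ has probability at most $e^{-(1-o(1))u^2}$. Hence, uniformly in $1\le H\le u^6$,
$$\mathbb P\Big(\sup_{[0,H]\times[0,h_{\max}]}|G|>u\Big)\sim H\Lambda(u).\tag{A10}$$

**Step 4: blocking.** Divide $[0,T]$ into blocks of length $u^6$ separated by gaps of length $u^4$. By (A10), the gaps and the last incomplete block contain an exceedance with probability $o(1)$.

The maximal correlation between the past and the future of $U$ at lag $t$ is $e^{-t/2}$; see [11]. So events $A$ and $A'$ separated by such a lag satisfy
$$|\mathbb P(A\cap A')-\mathbb P(A)\mathbb P(A')|\le e^{-t/2}.\tag{A11}$$
The block events are separated by lags of at least $u^4-u^2$, and $T\le e^{u^2}$. They may therefore be treated as independent, with total error $o(1)$. Now (A10) gives the limit $e^{-\kappa}$. ∎

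### A.6. Proof of Theorem 3

By the Komlós–Major–Tusnády theorem [12], we may assume that a Brownian motion $\mathcal W$ satisfies $\max_{i\le n+1}|S_i-i-\mathcal W(i)|=O_P(\ln n)$. The formula
$$U(\lambda(p))=\frac{\mathcal W((n+1)p)-p\,\mathcal W(n+1)}{\sqrt{(n+1)p(1-p)}}$$
defines a process as in Section A.5. Put $\zeta_i=(X_{(i)}-Q_i)/(p_i\sqrt{v_i})$. By Lemma 6(c), uniformly in $i<n$,
$$\zeta_i=O_P(\sqrt{\ell_i}),\qquad\zeta_i=U(s_i)+O_P\big(d_i^{-1/2}\ln n\big).\tag{A12}$$
The variables $U(s_i)$ and $B_i/\sqrt{v_i}$ have the same covariances. Hence
$$F_I:=\frac{\sqrt n(\hat c_I-1)}{\sigma_I}=\frac{\sum_{i\in I}\alpha_i\zeta_i}{\big\|\sum_{i\in I}\alpha_iU(s_i)\big\|_2},$$
and the denominator is $\asymp1$.

Let $r=\max I$ and $\tilde I=\{i\in I:t_{i-1}\ge t_r-\ell\}$. By Lemma 7(a), the indices outside $\tilde I$ carry $\alpha$-mass $O(e^{-\ell/2})$. They contribute $O_P(e^{-\ell/2}\sqrt\ell)$ to $F_I$, uniformly in $I$. Put
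$$\mathcal S=\{s:\ell^3\le|s|\le\ln n-\ell^3\}.$$

*Windows with $s_r\notin\mathcal S$.* Each $i\in\tilde I$ satisfies $|s_i|\le2\ell^3$ or $d_i\le e^{2\ell^3}$. In the first case we use the second part of (A12) and $\sup_{|s|\le2\ell^3}|U|=O_P(\sqrt{\ln\ell})$. In the second case we use the first part of (A12). Together they give $F_I=O_P(\sqrt{\ln\ell})$ uniformly.

*Windows with $s_r\in\mathcal S$.* Let $\gamma=\frac12$ if $s_r<0$ and $\gamma=\frac32$ if $s_r>0$. The cells $[t_{i-1},t_i]$, $i\in\tilde I$, have lengths at most $\delta=e^{-\ell^3/2}$. Their union is an interval $[t_r-h,t_r]$ with $h\le\ell$. Put $z_I=(t_r,h)$.

Since $\sqrt{v_i}=\sqrt{n+1}/(2\cosh(s_i/2))$, we have
$$\alpha_i\propto\frac1{\cosh(s_i/2)}\int_{t_{i-1}}^{t_i}q'(v)\,dv .$$
By (A2), the logarithmic derivative of $q'(v)/\cosh(v/2)$ on $[t_r-h,t_r]$ is $\gamma+O(\ell^{-3})$. Therefore
$$\alpha_i=\big(1+O(\ell^{-2})\big)\,\mu_{z_I}([t_{i-1},t_i]),\qquad i\in\tilde I .$$

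On $[-\ln n,\ln n]$ we have $\sup|U|=O_P(\sqrt\ell)$, and the modulus of continuity of $U$ at scale $\delta$ is $O_P(\delta^{1/3})$. So the numerator of $F_I$ is $\int U\,d\mu_{z_I}+O_P(\ell^{-3/2})$. The same comparison in $L^2$ shows that its denominator is $N(h)+O(\ell^{-2})$. Thus, uniformly,
$$F_I=G_\gamma(z_I)+O_P(\ell^{-3/2}).$$

The set of points $z_I$ is within Hausdorff distance $O(\delta)$ of $\mathcal S\times[0,\ell]$. By (A8), the maximum of $|F_I|$ over these windows equals the supremum of $|G_\gamma|$ over that set, up to $O_P(\ell^{-3/2})$.

The two components of $\mathcal S$ each have length $\sim\ln n$, and their suprema are asymptotically independent by (A11). For $u=(m_n+x)/\sqrt{2\ell}$ we have $u^2/2=m_n-\ell+x+o(1)$, and so
$$2\ln n\cdot\Lambda(u)\sim\frac{2e^\ell}{\pi\sqrt3}\cdot\sqrt{2\ell}\cdot\frac{\ln\ell}2\cdot\frac{e^{-u^2/2}}{\sqrt{2\pi}}\to e^{-x}.$$
Proposition 10 now gives the stated limit for $\max_I|F_I|$.

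*Passage to $T_n$.* By (A7), $T_n(I)=\frac12\bar Y\sigma_IF_I+O_P(1)$ uniformly in $I$. By Lemma 7(b), the windows with $s_r\notin\mathcal S$ give $T_n/\sigma_T=O_P(\sqrt{\ln\ell})$. For the others, $\sigma_I\ge e^{\ell^3/3}$, so $T_n/\sigma_T=F_I+o_P(\ell^{-1/2})$ uniformly. This proves the claim for $T_n^*$.

*Passage to $O_n$.* For $J$ from a fixed split, we have
$$O_n=\frac{\sigma_IF_I+O_P(1)}{\hat c_J},\qquad\hat c_J=1+O_P(n^{-1/2}),\qquad\sigma_O=\sigma_I+O(1).$$
If $I\cap J=\emptyset$, then $f_I$ is constant on $J$, so $\sigma_O\gtrsim1$. For large $n$, every truncated window $\tilde I$ with $s_r\in\mathcal S$ is disjoint from $J$. The same argument therefore applies. ∎

### A.7. Proof of Theorem 4

Suppose $|y|_2\le1$ and $|y|_\infty\le\eta$. The moment generating function of the exponential law gives
$$\mathbb P\Big(\Big|\sum_jy_j(\xi_j-1)\Big|>x\Big)\le C_{t,\eta}\,e^{-tx},\qquad0<t<1/\eta.\tag{A13}$$
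By (A5) and Lemma 6(c), uniformly over all pairs,
$$|O_n|/\sigma_O\le\Xi_n\big(|W|+O_P(\ell)\big),\qquad\Xi_n=\max_{i<n}R_i^{-1}=O_P(1).$$

Fix $\eta\in(0,1)$ and take $K$ from Lemma 8(b). Call a pair *local* if $I\cup J\subset[j-K,j+K]$ for some $j$ with $n^\eta\le j\le n-n^\eta$.

*Pairs that are not local.* By Lemma 8(b), all but $O_K(n^\eta)$ of them satisfy $|w_j|<\eta$ for $K\le j\le n-K$. For these pairs, the other $2K$ coordinates contribute $O_P(1)$ to $W$ uniformly. To the remaining coordinates we apply (A13) with $t=1/(2\eta)$, and take a union bound over at most $n^4$ pairs. For the $O_K(n^\eta)$ exceptional pairs we use $|w|_\infty\le1$ and (A13) with $t=\frac12$.

In both cases $|W|\le10\eta\ln n+O_P(1)$ uniformly. The maximum over all pairs that are not local is therefore at most
$$\Xi_n\big(10\eta+o_P(1)\big)\ln n.\tag{A14}$$

*Local pairs.* Uniformly for $|i-j|\le K$, we have
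$$L_{i+1}-L_i=\frac{\xi_i}{v_j}\big(1+O_P(n^{-\eta/3})\big),\qquad\ln\frac{Q_{i+1}}{Q_i}=\frac{\theta(s_j)}{v_j}\big(1+O(n^{-\eta})\big).$$
Also $g_i=\theta(s_j)v_j^{-1}(1+O(n^{-\eta}))$, and $L_i-s_j=O_P(n^{-\eta/3})$. Since $\ln\theta$ is Lipschitz and $\max_i\xi_i=O_P(\ln n)$, we obtain, uniformly,
$$R_{i+1}-R_i=g_j\big(\xi_i-1+o_P(1)\big).$$

Let $y_i$ be the difference, at $i$, of the distribution functions of the uniform laws on $I$ and on $J$. Then $\sum_{m\le i}\nu_m=y_i+O(1/d_j)$. Apply summation by parts to $\hat c_I-\hat c_J=\sum_i\nu_iR_i$ and to $\varsigma=\|\sum_i\nu_ig_iB_i\|_2$. This gives $\varsigma=g_j(|y|_2+O(n^{-\eta/2}))$ and, uniformly over local pairs,
$$\frac{O_n}{\sigma_O}=-\sum_i\frac{y_i}{|y|_2}(\xi_i-1)+o_P(1).$$

Up to translation, there are finitely many vectors $y$. Such a vector has a single nonzero coordinate exactly when $I\cup J=\{i,i+1\}$. For all the other vectors, $|y|_\infty/|y|_2$ is bounded by a constant less than $1$. By (A13) with some $t>1$, the $O_K(n)$ corresponding pairs contribute at most $t^{-1}\ln n+O_P(1)$.

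The pairs with $I\cup J=\{i,i+1\}$ contribute $\max_i|\xi_i-1|+o_P(1)$, where $i$ ranges over $n(1-o(1))$ indices. After centring by $\ln n-1$, this maximum converges to the standard Gumbel law.

Finally, $\Xi_n$ is tight and does not depend on $\eta$. So, for small $\eta$ and large $n$, the bound (A14) is below $\frac12\ln n$ with probability as close to one as we wish. ∎
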